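# On paving the tensor spectral p-norm via partitions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines when a real tensor of order $d\ge2$ can be partitioned into boundedly many subtensors whose spectral $p$-norms barely exceed its largest absolute entry. For $d-1<p\le\infty$ and $0<\epsilon\le\frac12$, we show that $\epsilon^{-\beta}$ subtensors suffice for an excess of at most $\epsilon$ times the norm of the tensor, where $\beta$ depends only on $d$ and $p$. For $1<p\le d-1$, no bound independent of the dimensions exists. Consequently, the Kadison–Singer paving property holds for the spectral $p$-norm of order-$d$ tensors exactly when $p>d-1$. A dual bound for the nuclear $p$-norm follows in the same range.

**Keywords** Tensor partition · Spectral norm · Nuclear norm · Paving · Local lemma

**Mathematics Subject Classification** 15A60 · 15A69 · 46B07 · 05D40

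## 1 Introduction

A real tensor $\mathcal T\in\mathbb R^{n_1\times\dots\times n_d}$ defines a multilinear form. For $1\le p\le\infty$, its spectral $p$-norm [18] is
$$\|\mathcal T\|_{p_\sigma}=\max\{\mathcal T(x^1,\dots,x^d):\|x^k\|_p=1,\ k=1,\dots,d\}.$$
The dual norm is the nuclear $p$-norm $\|\cdot\|_{p_*}$; see [11]. Li [17] proposed estimating tensor norms through partitions. Chen and Li [9] proved that every partition $\{\mathcal T_1,\dots,\mathcal T_m\}$ into subtensors satisfies
$$\max_j\|\mathcal T_j\|_{p_\sigma}\le\|\mathcal T\|_{p_\sigma}\le\big\|(\|\mathcal T_j\|_{p_\sigma})_j\big\|_q,\qquad \|\mathcal T\|_{p_*}\le\sum_j\|\mathcal T_j\|_{p_*},\tag{1}$$
where $\frac1p+\frac1q=1$.

The lower bound in (1) equals $\|\mathcal T\|_{p_\sigma}$ for the trivial partition. It decreases under refinement, and it reaches the largest absolute entry $\|\mathcal T\|_\infty$ at the partition into $n_1\cdots n_d$ scalars. We ask how soon this descent can happen. *Can a number of subtensors independent of the dimensions bring the bound almost down to $\|\mathcal T\|_\infty$?*

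For $d=p=2$, this is a form of Anderson's paving problem [4], which is equivalent to the Kadison–Singer problem. Bourgain and Tzafriri [8] treated matrices whose entries are small in terms of the dimension, and Marcus, Spielman and Srivastava [19] solved the problem in full. Other proofs and polynomial-time algorithms have appeared recently [2, 10, 13, 14]. Schechtman [22] proved paving for Schatten norms of finite exponent greater than two. All these results concern matrices. We know of no dimension-free paving theorem in the literature for the spectral $p$-norm of general tensors of higher order.

In this paper we answer the question for every $d$ and $p$. The case $p=1$ is trivial, since $\|\mathcal T\|_{1_\sigma}=\|\mathcal T\|_\infty$. For $p>1$, the answer is positive exactly when $p>d-1$, and the number of subtensors is then polynomial in the reciprocal of the accuracy. The main contribution is the positive statement for $d\ge3$, particularly for $d-1<p\le d$. We do not determine the best polynomial exponent.

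The proof is an induction on scales. It constructs a small family of index sets such that every subtensor with small entries and large norm contains one of them. The Lovász local lemma then gives a partition avoiding this family. Several tools are borrowed:

- the local lemma, used for a related signing problem by Bilu and Linial [7];
- the fingerprints of the container method [6, 15, 21];
- sampling in the spirit of Maurey [20];
- ball growing [5];
- Talagrand's way of measuring a family of sets [23].

To close the induction, we do not bound the form at a given vector directly. We construct a nearby vector at which the form is almost nonpositive.

Section 2 collects notation and three elementary lemmas. Section 3 proves the paving bound. Section 4 shows that the range of $p$ is sharp and gives consequences for principal subtensors and the nuclear $p$-norm.

## 2 Preparation

All tensors are real. We regard the index sets $V_1,\dots,V_d$ of the modes as disjoint and call their union $V$. A vector $x\in\mathbb R^V$ has components $x^k\in\mathbb R^{V_k}$. Its support has size $\|x\|_0$, and $x_U$ agrees with $x$ on $U$ and vanishes elsewhere. A *sign vector* has coordinates in $\{0,\pm1\}$.

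Let $S$ be a multilinear form in a set $B$ of modes. We write $S(x)$ for its value at $(x^k)_{k\in B}$, and $\partial_iS$ for a partial derivative. For $A\subsetneq B$, the form $S[\xi,A]$ is obtained by inserting $\xi^k$ in every mode $k\in A$. An index *lies in* an entry if it is one of the indices of that entry.

We use the following standard count, valid for real $0<t\le Q$. On a set of at most $Q$ indices, the number of vectors with at most $t$ nonzero coordinates, each taking one of $b$ values, is at most
$$(ebQ/t)^t.\tag{2}$$

### 2.1 Norms and partitions

It is convenient to allow a different exponent in each mode.

**Definition 2.1** For $\mathbf p=(p_1,\dots,p_d)$, let $\|\mathcal T\|_{\mathbf p}$ be the maximum of $\mathcal T(x)$ subject to $\|x^k\|_{p_k}=1$ for all $k$. Put
$$\kappa=\sum_k\frac1{p_k},\qquad\gamma=\max_l\sum_{k\ne l}\frac1{p_k}.$$

When all exponents equal $p$, the condition $\gamma<1$ reads $p>d-1$.

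**Definition 2.2** For $R\subset V$, let $\mathcal T_R$ be the subtensor with index sets $R\cap V_k$. An *arbitrary partition* [9] is a collection of subtensors containing every entry exactly once. A *block partition* divides each $V_k$ into classes, which need not be consecutive. Its *blocks* are the sets $R$, or the subtensors $\mathcal T_R$, formed by choosing one class in each mode.

Passing to a subtensor does not increase $\|\cdot\|_{\mathbf p}$.

### 2.2 Large entries, sampling and colouring

Let $G(\theta)$ be the graph on $V$ joining two indices when they lie in a common entry of $\mathcal T$ of modulus at least $\theta$. The first lemma is a weak inequality of Hardy–Littlewood type [12].

**Lemma 2.3** *Let $I$ be a set of indices of one mode of a form $S$, each lying in an entry of modulus at least $\theta$. Then $S(w)\ge\theta|I|$ for some sign vector $w$ with at most $|I|$ nonzero coordinates in each mode. In particular, if $\|\mathcal T\|_{\mathbf p}\le1$ and $\gamma<1$, then $G(\theta)$ has maximum degree at most $d\theta^{-1/(1-\gamma)}$.*

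*Proof* Choose one such entry for each $i\in I$. Put independent random signs on the indices that these entries use in the other modes. The chosen entry is a Fourier coefficient of $\partial_iS(w)$, so $\mathbb E|\partial_iS(w)|\ge\theta$. Fix signs with $\sum_{i\in I}|\partial_iS(w)|\ge\theta|I|$, and set $w_i=\operatorname{sgn}\partial_iS(w)$ on $I$.

If an index has $t$ neighbours in one mode, applying this to its slice gives $\theta t\le t^\gamma$. □

**Lemma 2.4** *Let $S$ be a form in the modes $B$, let $w\in[-1,1]^V$, and let $0<\alpha\le1$. Independently for each $j$, let $\xi_j=\operatorname{sgn}w_j$ with probability $\alpha|w_j|$, and $\xi_j=0$ otherwise. Suppose that $|\partial_iS(w)|\ge\theta>0$. Then, with probability at least $60^{-d}$, the index $i$ lies in an entry of modulus at least $(\alpha/2)^d\theta$ of some form $S[\xi,A]$.*

*Proof* Insert the unit vector $e_i$ in its mode and $w$ in the others. We replace the remaining vectors $w^l$ one at a time. Suppose that the current value is $\sum_ja_jw^l_j$ and has modulus at least $t$.

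If some $|a_j|\ge\alpha t$, replace $w^l$ by $e_j$. Otherwise replace it by $\xi^l$. In that case the new value $Z$ satisfies $|\mathbb EZ|\ge\alpha t\ge\max_j|a_j|$. With $\sigma^2=\operatorname{Var}Z$,
$$\mathbb E(Z-\mathbb EZ)^4\le3\sigma^4+\sigma^2\max_ja_j^2\le3(\mathbb EZ^2)^2.$$
Hence $\mathbb EZ^4\le32(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $|Z|\ge\alpha t/2$ with probability at least $1/60$, conditionally on the earlier modes.

Finally, let $A$ consist of the modes in which $\xi^l$ was inserted. □

Given $K\ge2$, the *weight* of a family $\mathbb F$ of subsets of $V$ is $\sum_{W\in\mathbb F}K^{-|W|}$. A set *avoids* $\mathbb F$ if it contains no member of $\mathbb F$.

**Lemma 2.5** *Let $\mathbb F$ consist of nonempty sets. Suppose that, for every index, the members containing it have total weight at most $K^{-2d}$. Then there is a block partition with at most $r=\lceil4K^2\rceil$ classes per mode whose blocks all avoid $\mathbb F$.*

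*Proof* Every $W\in\mathbb F$ has $|W|\ge2d$. Colour $V$ independently and uniformly with $r$ colours. The probability that $W$ lies in a block is at most
$$r^{d-|W|}\le(2K)^{-|W|}\le K^{-|W|}\prod_{W'\in\mathbb F:\,W'\cap W\ne\emptyset}\big(1-K^{-|W'|}\big).$$
This event is independent of the collection of events for sets disjoint from $W$. The display is therefore the hypothesis of the general local lemma [3, Lemma 5.1.1]. With positive probability, none of the events occurs. □

## 3 Paving bounds of the tensor norms

Our main result is the following.

**Theorem 3.1** *Let $d\ge2$ and $d-1<p\le\infty$. There is a constant $\beta=\beta(d,p)$ such that, for every $0<\epsilon\le\frac12$, every real tensor $\mathcal T$ of order $d$ has an arbitrary partition into $m\le\epsilon^{-\beta}$ subtensors with*
$$\|\mathcal T\|_\infty\le\max_j\|\mathcal T_j\|_{p_\sigma}\le\|\mathcal T\|_\infty+\epsilon\|\mathcal T\|_{p_\sigma}.\tag{3}$$

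It rests on a halving theorem.

**Theorem 3.2** *Let $d\ge2$, and let $\mathbf p\in(1,\infty)^d$ satisfy $\gamma<1$. There are $\delta>0$ and $r\in\mathbb N$, depending only on $\mathbf p$, with the following property. If $\|\mathcal T\|_{\mathbf p}\le1$ and $\|\mathcal T\|_\infty\le\delta$, then some block partition with at most $r$ classes per mode has $\|\mathcal T_R\|_{\mathbf p}\le\frac12$ for every block $R$.*

*Proof of Theorem 3.1, given Theorem 3.2* Only the upper bound needs proof. Normalize $\|\mathcal T\|_{p_\sigma}=1$. There are three steps.

(1) *Halving.* We need constants $\delta,m_0$ such that

(H) every tensor of spectral $p$-norm at most $t$, with entries of modulus at most $\delta t$, has an arbitrary partition into at most $m_0$ subtensors of norm at most $t/2$.

For finite $p$, this is Theorem 3.2.

For $p=\infty$, we use [1, Theorem 1.7]. If $f:\{0,1\}^n\to[0,1]$ has degree at most $d$, that theorem gives nonnegative weights of total at most $\pi^2d^2/4$ such that $|f(y)-f(0)|$ is at most the total weight on the support of $y$. Apply it to $f(a,b)=(1+\mathcal T(a-b))/2$. We obtain $c_i\ge0$ with
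$$\sum_ic_i\le\pi^2d^2/2,\qquad\|\mathcal T_R\|_{\infty_\sigma}\le\sum_{i\in R}c_i.$$
Make each index with $c_i>1/(4d)$ a singleton class. Group the other indices into boundedly many classes with $\sum c_i\le1/(2d)$. A block either has norm at most $\frac12$, or has a singleton mode and is a tensor of smaller order. By induction on the order, we reach boundedly many subtensors, each a scalar or of norm at most $\frac12$. This proves (H) with $\delta=\frac12$.

(2) *Separating large entries.* Call an entry large if its modulus is at least $\theta=\delta\epsilon$. We find $\epsilon^{-O(1)}$ blocks in each of which the large entries form a tensor of norm at most $\|\mathcal T\|_\infty$.

If $p\le d$, give different colours to distinct indices within distance two in $G(\theta)$. By Lemma 2.3, $\epsilon^{-O(1)}$ colours suffice. Distinct large entries in one block then share no index, and Hölder's inequality gives the claim.

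If $p>d$, Lemma 2.3 shows that the number $t$ of indices of a mode lying in large entries satisfies $\theta t\le t^{d/p}$. Make these indices singleton classes, and put the rest of each mode in one class. A block containing a large entry is then a scalar.

(3) *Iteration.* In each block, the other entries form a tensor of norm at most 2 with entries of modulus below $\delta\epsilon$. After $\lceil\log_2(2/\epsilon)\rceil$ rounds of (H), it is divided into $\epsilon^{-O(1)}$ subtensors of norm at most $\epsilon$. Restoring the large entries gives (3). □

The rest of this section proves Theorem 3.2.

### 3.1 Levels and corrections

We may assume that $\kappa\ge1$. Otherwise, append a mode of dimension one with $1/p_{d+1}=1-\kappa$. This preserves the norms of all subtensors and the condition $\gamma<1$.

Fix $\mathcal T$ with $\|\mathcal T\|_{\mathbf p}\le1$. Implicit constants, and positive constants denoted by $c$, depend only on $\mathbf p$.

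The *mass* of a coordinate $i\in V_k$ of $x$ is $|x_i|^{p_k}$. Let $M(x)$ be the total mass and $M_\infty(x)$ the largest mass of a coordinate. Write
$$P(x)=\mathcal T(x),\qquad P_z(x)=P(z+x)-P(z).$$
We have $|P(x)|\le M(x)$ whenever $M(x)\le1$. A sum of $t\ge2$ vectors of mass at most $\mu$ has mass at most $t^{O(1)}\mu$.

Put $\bar p=\max_kp_k$. If $\mu,\theta\le1$, $M(x)=O(\mu)$ and $M(y)=O(\theta\mu)$, then multilinearity and the triangle inequality give
$$P(x+y)=P(x)+O(\theta^{1/\bar p}\mu),\qquad M(x+y)=M(x)+O(\theta^{1/\bar p}\mu).\tag{4}$$

The *levels* are $\ell=\ell_0,\ell_0^2,\ell_0^4,\dots$. At level $\ell$, put
$$E_a=\exp(\ell^a),\qquad\eta=1/E_{0.01},\qquad\zeta=1/E_{0.005}.$$
For $0<a<b$, every fixed power of $\ell E_a$ is $o(E_b)$. We choose $\ell_0=\ell_0(\mathbf p)$ so large that the finitely many comparisons of this kind used below hold at all levels. Passing from $\ell$ to $\ell^2$ replaces $E_a$ by $E_{2a}$.

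At level $\ell$, distances and adjacency refer to $G(1/E_2)$, whose degree is $E_2^{O(1)}$. Let $N(U)$ be the set of indices within distance $\eta^{-3}$ of $U$. This set increases with the level, and
$$|N(U)|\le\exp(\eta^{-4})|U|.\tag{5}$$
Write $\mathcal T=\mathcal T^>+\mathcal T^<$, where $\mathcal T^>$ keeps the entries of modulus at least $1/E_2$. Summing absolute entries gives
$$\|\mathcal T^<_U\|_{\mathbf p}\le\eta\quad\text{whenever }|U|\le E_1^2.\tag{6}$$

Set $\epsilon_{\ell_0}=1/\ell_0$ and $\epsilon_{\ell^2}=\epsilon_\ell+\ell^{-1/(20\bar p)}$. Then $\sup_\ell\epsilon_\ell\to0$ as $\ell_0\to\infty$, and we assume this supremum is at most one. Finally, fix
$$\delta=\ell_0^{-1}e^{-d\ell_0},\qquad K=\exp\big(\exp(\ell_0^{0.02})+2\big).$$
We assume $\|\mathcal T\|_\infty\le\delta$, and all weights refer to this $K$.

**Definition 3.3** At level $\ell$, a vector $y$ is an *$\epsilon$-correction of $x$ at $z$* if
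$$\max\{P_z(y),0\}+M(y-x)\le\epsilon M(x),$$
$$\|y\|_0\le E_{0.6}\|x\|_0,\qquad M_\infty(y)\le E_{0.6}M_\infty(x).$$
A set $R\subset V$ is *good at level $\ell$* if the following holds for every $i\in V$. Each $x$ supported in $R\cap N(\{i\})$ with $\|x\|_0\le E_1$ and $M(x)\le1$ has an $\epsilon_\ell$-correction at $0$.

A correction need not be supported in $R$.

It suffices to test goodness when $M(x)=1$. Indeed, multiplying mode $k$ by $t^{1/p_k}$, where $t\le1$, multiplies masses by $t$ and $P$ by $t^\kappa\le t$. Every set is good at level $\ell_0$: by the choice of $\delta$, one may take $y=x$.

We prove the next statement together with goodness at higher levels. Its shift $z$ is unrestricted.

**Proposition 3.4** *At any level $\ell$, let $z\in\mathbb R^V$, $h>0$, $s\ge E_{0.2}$, and let $C\subset V$ satisfy $|C|\le s\exp(E_{0.02})$. There is a family of subsets of $C$, of weight at most $\exp(-s/E_{0.1})$, with the following property.*

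*Suppose that $R$ avoids the family and is good at all levels below $\ell$. Then every $x$ supported in $R\cap C$ with*
$$M_\infty(x)\le h,\qquad sh\le M(x)\le1,\qquad\|x\|_0\le E_1s$$
*has an $\epsilon_\ell$-correction at $z$ supported in $N(C)$.*

At level $\ell_0$, take all subsets of $C$ of size $\lceil s\rceil$. Their weight is at most $(e|C|/(sK))^{\lceil s\rceil}\le e^{-s}$. If $R$ avoids them, no such $x$ exists. This starts the induction.

### 3.2 Separating clusters

**Lemma 3.5** *Let $R$ be good at level $\ell$, and let $x$ be supported in $R$ with $M(x)\le1$. After discarding mass at most $\eta M(x)$, its support can be partitioned into a set $X_0$ and clusters $X_1,X_2,\dots$ with these properties.*

- *$X_0\subset N(Z)$ for some $Z\subset\operatorname{supp}x$ with $|Z|\le\|x\|_0/E_1$.*
- *For $j\ge1$, the vector $x_{X_j}$ has an $(\epsilon_\ell+O(\eta^c))$-correction $u_j$ at $0$.*
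- *The sets $U_j=X_j\cup\operatorname{supp}u_j$ are pairwise disjoint and nonadjacent. Each has size at most $E_1^2$ and lies in $N(\{i_j\})$ for some $i_j\in X_j$.*

*If $\|x\|_0<E_1$, then $\sum_ju_j$ is an $(\epsilon_\ell+O(\eta^c))$-correction of $x$ at $0$.*

*Proof* Put $\rho=\lceil1/\eta\rceil$. Choose a remaining index $i$ of the support with the largest mass. Let $B_t$ consist of the remaining indices within distance $2\rho t$ of $i$. Stop at the first $t\ge0$ for which
$$|B_t|\ge E_1\quad\text{or}\quad M(x_{B_{t+1}})\le(1+\eta)M(x_{B_t}).$$
Before stopping, $E_1>|B_t|\ge(1+\eta)^t$. Thus the final radius is $O(\ell\eta^{-2})$.

In the first case, move $B_t$ to $X_0$ and add $i$ to $Z$. Otherwise, make $B_t$ a cluster with $i_j=i$ and discard $B_{t+1}\setminus B_t$. Repeat until the support is exhausted. Different clusters are at distance greater than $2\rho$.

By goodness, $x_{X_j}$ has an $\epsilon_\ell$-correction $y$ at $0$. Put $\mu_j=M(x_{X_j})$, so that $M(y)=O(\mu_j)$. For some $1\le t\le\rho$, the part of $y$ at distance exactly $t$ from $X_j$ has mass $O(\eta\mu_j)$. Let $u_j$ and $f$ be the parts at smaller and larger distance, respectively.

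No entry of $\mathcal T^>$ meets both of these parts. Hence (4) and (6) give
$$P(y)=P(u_j)+P(f)+O(\eta^c\mu_j).$$
Moreover,
$$M(u_j-x_{X_j})+M(f)\le M(y-x_{X_j})\le1,$$
and so $P(f)\ge-M(f)$. These inequalities show that $u_j$ is the required correction. It is supported within distance $\rho-1$ of $X_j$, which gives the assertions about $U_j$.

If $\|x\|_0<E_1$, then $X_0$ is empty. By (6), $P(\sum_ju_j)=\sum_jP(u_j)+O(\eta M(x))$. The discarded part is handled by (4). □

### 3.3 Vectors with comparable coordinates

**Lemma 3.6** *Assume Proposition 3.4 at level $\ell$. Let $z\in\mathbb R^V$, $C\subset V$ and $0<h\le\mu\le1$ satisfy*
$$n:=\mu/h\ge E_{0.4},\qquad|C|\le n\exp(E_{0.04}).$$
*There is a family of subsets of $C$, of weight at most $\exp(-n/E_{0.15})$, with the following property.*

*Suppose that $R$ avoids the family and is good at all levels up to $\ell$. Let $x$ be supported in $R\cap C$, with $M(x)\le\mu$ and all nonzero coordinate masses in $[h/E_{0.9},h]$. Then there are $y',y''$ supported in $N(C)$ such that*
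$$\max\{P_z(y'+y''),0\}+M(y'-x)\le\epsilon_\ell M(x)+\zeta\mu,\tag{7}$$
$$\|y'\|_0\le E_{0.6}\|x\|_0,\qquad M_\infty(y')\le E_{0.6}h,\tag{8}$$
$$M(y'')\le\zeta\mu,\qquad\|y''\|_0\le dE_{1.1}n,\qquad M_\infty(y'')\le E_1h.\tag{9}$$

*Proof* The variables of all forms below are restricted to $N(C)$. This set has size at most $n\exp(2E_{0.04})$.

Let $\mathbb K$ be the compact set of vectors $w$ supported in $N(C)$ such that, in each mode,
$$M(w^k)\le\mu,\qquad\|w^k\|_0\le E_{1.1}n,\qquad M_\infty(w^k)\le E_1h.$$
With $B$ ranging over nonempty sets of modes, put
$$\Lambda=\max_B\max_{w\in\mathbb K}\big|\mathcal T[z,B^c](w)\big|,\qquad L=\mu+\Lambda.$$
Let $S_B=\mathcal T[z,B^c]$ when $B$ is a proper subset of the modes, and $S_B=\mathcal T^<$ when it is the full set. Then $P_z=\mathcal T^>+\sum_BS_B$. Define normalized forms by
$$F_B(w)=\frac nL S_B(\bar w),\qquad\bar w^k=(E_{0.6}h)^{1/p_k}w^k.$$
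The proof has five steps. The first two do not involve $R$ or $x$.

(1) *Fingerprints.* A *fingerprint* is a sign vector $\xi$ supported in $N(C)$ with $\|\xi\|_0\le n/E_{0.9}$. Put $\theta=(2E_1)^{-d-1}$. Let $\Delta(\xi)$ consist of the indices lying in an entry of modulus at least $\theta$ of some $F_B[\xi,A]$, where $A\subsetneq B$. We claim that
$$|\Delta(\xi)|\le E_3n.\tag{10}$$

Fix $A$, $B$ and a mode, and take any $tn$ such indices in that mode, with $t\ge1$. Lemma 2.3 gives a sign vector $w$ that agrees with $\xi$ in the modes $A$, has at most $tn$ nonzero coordinates per mode, and satisfies
$$S_B(\bar w)\ge\theta tL.$$

Suppose that $B$ is proper and $t\le E_{1.1}$. Dividing each $\bar w^k$ by $(tE_{0.6})^{1/p_k}$ produces a member of $\mathbb K$. Thus $\theta t\le(tE_{0.6})^\gamma$, which forces $t\le E_1^{O(1)}<E_{1.1}/2$. Since we may pass to a subset of the indices, there are fewer than $E_{1.1}n$ of them.

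Suppose that $B$ is full. The entries of $F_B$ have modulus at most $E_{0.6}^\kappa/E_2<\theta$, so $A\ne\emptyset$. Hence one mode of $w$ has at most $n$ nonzero coordinates. The norm bound and the degree bound give, respectively,
$$|\mathcal T(\bar w)|\le t^\gamma(E_{0.6}\mu)^\kappa,\qquad|\mathcal T^>(\bar w)|\le nE_2^{O(1)}(E_{0.6}h)^\kappa.$$
Therefore $\theta t\le t^\gamma E_2^{O(1)}$, and $t\le E_2^{O(1)}$. This proves (10).

(2) *The family.* Start from any $Z\subset C$ with $|Z|\le n/E_{0.9}$, and choose fingerprints $\xi_0,\xi_1,\dots$. Define
$$C_0=C\cap N(Z),\qquad C_{t+1}=C\cap N^4\big(C_t\cup\Delta(\xi_t)\big),$$
where $N^4$ is the fourfold iterate. Any set $C_t$ obtained with $t\le\eta^{-2}$ is a *container*.

By (5) and (10), a container has size at most
$$E_3n\exp(O(\eta^{-6}))\le\eta n\exp(E_{0.02}).$$
By (2), there are at most $\exp(n/E_{0.8})$ choices for $Z$ and for each fingerprint. As $n\ge E_{0.4}$, there are at most $\exp(n/E_{0.3})$ containers.

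Apply Proposition 3.4 to every container, with $z$, $h$ and $s=\eta n$. The union of the resulting families has weight at most
$$\exp(n/E_{0.3}-\eta n/E_{0.1})\le\exp(-n/E_{0.15}).$$
This is our family.

(3) *Absorbing clusters.* Let $R$ and $x$ be as in the statement. Note that $\|x\|_0\le E_{0.9}n$. Apply Lemma 3.5. Its set $Z$ has size at most $n/E_{0.9}$, so $X_0$ lies in a container $C_0$. We enlarge $X_0$ by absorbing clusters in rounds, maintaining $X_0\subset C_t$.

At the start of a round, suppose first that $M(x_{X_0})\ge\eta\mu$. Proposition 3.4 then gives an $\epsilon_\ell$-correction $v$ of $x_{X_0}$ at $z$, supported in $N(C_t)$. If the mass is smaller, put $v=0$.

Call a remaining cluster *near* if $U_j$ meets or is adjacent to $N(C_t)$, and *far* otherwise. If the near clusters carry $x$-mass at least $\eta\mu$, absorb them, take $\xi_t=0$, and start the next round.

Otherwise, let $u$ be the sum of $u_j$ over the far clusters. By telescoping,
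$$\sum_B\big(S_B(v+u)-S_B(v)\big)\tag{11}$$
is a sum of at most $d2^d$ terms $S_B(\bar w)$. Each term has $\bar w^k=u^k$ in one distinguished mode, and $\bar w^l\in\{v^l,v^l+u^l\}$ in the others. Since $u$ and $v$ have disjoint supports,
$$w\in[-1,1]^V,\qquad\|w\|_0\le E_{0.6}E_{0.9}n.$$
For such a term, call $i\in\operatorname{supp}u^k$ *heavy* if $|\partial_iF_B(w)|\ge1/E_1$.

Suppose that the heavy indices of some term carry $u$-mass at least $\eta\mu$. Sample $\xi$ as in Lemma 2.4, with $\alpha=1/E_1$. By Markov's inequality, it fails to be a fingerprint with probability at most $E_{0.6}E_{0.9}^2/E_1\le60^{-d}/2$.

Thus, for each heavy $i$, the probability that $\xi$ is a fingerprint and $i\in\Delta(\xi)$ is at least $60^{-d}/2$. Some fingerprint $\xi_t$ therefore satisfies $M(u_{\Delta(\xi_t)})\ge c\eta\mu$. Absorb the far clusters whose $U_j$ meets $\Delta(\xi_t)$, and start the next round. These clusters carry $x$-mass at least $c\eta\mu$, because $M(u_j)=O(M(x_{X_j}))$.

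In both cases, the absorbed clusters lie in $C_{t+1}$. Each absorption gains mass at least $c\eta\mu$, so the process ends after $O(1/\eta)<\eta^{-2}$ rounds.

(4) *The last round.* In each term of (11), the indices that are not heavy contribute at most $(L/n)\|w\|_0/E_1\le\eta L$ in modulus. Let $b$ be obtained from $\bar w$ by keeping only the heavy indices in the distinguished mode. Then $M(b^k)<\eta\mu$, and its other modes have mass $O(\mu)$.

If $B$ is proper, multiply $b^k$ by $\eta^{-1/p_k}$ and the other modes by a small constant. The result lies in $\mathbb K$. Hence $S_B(b)=O(\eta^c\Lambda)$.

If $B$ is full, then $\mathcal T(b)=O(\eta^c\mu)$. Nonadjacency gives $\mathcal T^>(b)=\sum_{j\text{ far}}\mathcal T^>(b_{U_j})$. By (6), each $\mathcal T^>_{U_j}$ has norm at most 2. Since $\kappa\ge1$, Hölder's inequality yields
$$|\mathcal T^>(b)|\le2\sum_j\prod_lM(b^l_{U_j})^{1/p_l}\le2\prod_lM(b^l)^{1/p_l}=O(\eta^c\mu).$$

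Thus (11) is $O(\eta^cL)$. Nonadjacency and (6) also give
$$\mathcal T^>(v+u)-\mathcal T^>(v)=\sum_{j\text{ far}}P(u_j)+O(\eta\mu).$$
With $y'=v+u$, we conclude that
$$P_z(y')\le P_z(v)+\sum_{j\text{ far}}P(u_j)+O(\eta^c\mu)+O(\eta^c\Lambda).\tag{12}$$

The vectors $v-x_{X_0}$ and $u_j-x_{X_j}$, for far $j$, have disjoint supports. The discarded set and the near clusters carry mass at most $2\eta\mu$. By (4),
$$M(y'-x)\le M(v-x_{X_0})+\sum_{j\text{ far}}M(u_j-x_{X_j})+O(\eta^c\mu).\tag{13}$$
Disjointness also gives (8).

(5) *Cancelling the error.* The number $\Lambda$ may be much larger than $\mu$, so we must remove the last term of (12).

Choose $B$ and $w$ attaining $\Lambda$. In $\mathcal T[z,B^c](w)$, substitute $z=(z+y')-y'$ and expand. There are at most $2^d$ terms, and $cy'\in\mathbb K$. Hence there are a nonempty $B'$ and $w'\in\mathbb K$ with
$$\big|\mathcal T[z+y',(B')^c](w')\big|\ge c\Lambda.$$

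For $0<\tau\le1$ and $\sigma\in\{\pm1\}^{B'}$, let $y_\sigma$ have components $\tau\sigma_k(w')^k$ for $k\in B'$, and zero in the other modes. The function $\sigma\mapsto P_{z+y'}(y_\sigma)$ has mean zero. Its top Fourier coefficient has modulus at least $c\tau^d\Lambda$. Its minimum is therefore at most $-c\tau^d\Lambda/2$.

Take $\tau$ to be $\eta$ raised to a sufficiently small fixed positive power, so that this decrease cancels the last term of (12). Let $y''$ be a minimizing $y_\sigma$. It satisfies (9). Finally, use
$$P_z(y'+y'')=P_z(y')+P_{z+y'}(y'').$$
Together with (12), (13) and the correction inequalities for $v$ and the $u_j$, this gives (7). If we set $v=0$ because $M(x_{X_0})<\eta\mu$, that part contributes at most $\eta\mu$. □

### 3.4 The induction

We now pass from $\ell$ to $\ell^2$. All symbols $E_a,\eta,\zeta$ continue to refer to level $\ell$.

**Lemma 3.7** *Assume Proposition 3.4 at level $\ell$. Then it holds at level $\ell^2$.*

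*Moreover, there is a family $\mathbb F_\ell$ of nonempty sets whose members containing any given index have weight at most $\exp(-E_{0.6})$. Every set that avoids $\mathbb F_\ell$ and is good at all levels up to $\ell$ is good at level $\ell^2$.*

*Proof* Both assertions concern vectors $x$ supported in $R\cap C$, where
$$|C|\le s\exp(E_{0.04}),\qquad M_\infty(x)\le h,\qquad sh\le M(x)\le1,\qquad\|x\|_0\le E_2s.$$
We treat the two cases together.

- For Proposition 3.4, $s\ge E_{0.4}$ and $z$ is arbitrary.
- For goodness, $s=h=1$, $z=0$, and $C$ is the neighbourhood of one index at level $\ell^2$. Here (5) gives $|C|\le\exp(E_{0.03})$.

In both cases $R$ is good at all levels up to $\ell$. We need an $\epsilon_{\ell^2}$-correction at level $\ell^2$, where the permitted growth factor is $E_{1.2}$.

(1) *Splitting by magnitude.* Let $\mu\le1$ be the power of two with $\mu/2<M(x)\le\mu$. Since $sh\le\mu\le2E_2sh$, it has $O(\ell^2)$ possible values. Put $g=E_{0.8}$ and $J=\lfloor\ell^{0.1}\rfloor$.

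Round every nonzero coordinate mass down to a number $h(1+1/\ell)^{-j}$, keeping the sign. Delete coordinates of mass less than $\eta\mu/\|x\|_0$. Divide the rest into the mass bands
$$(hg^{-b-1},hg^{-b}],\qquad b=0,1,\dots,$$
and delete the bands in the residue class modulo $J$ that carries the least mass.

The resulting vector $x^*$ satisfies $M(x-x^*)=O(\mu/J)$. Its nonzero coordinate masses lie in $[\eta h/E_2,h]$. Thus only bands with $b=O(\ell^2)$ occur, and each coordinate has $O(\ell^3)$ possible values.

The maximal runs of undeleted bands split $x^*$ into $O(\ell^2)$ nonzero vectors $x_1,x_2,\dots$, in decreasing order of coordinate mass. Let $h_a$ be the upper endpoint of the run of $x_a$, and put $n_a=\mu/h_a$. The nonzero coordinate masses of $x_a$ lie in $[h_a/E_{0.9},h_a]$. All earlier coordinates have mass greater than $gh_a$. Consequently,
$$s\le n_a\le\|x\|_0/\eta,\qquad\|x_1+\dots+x_{a-1}\|_0\le n_a/g.\tag{14}$$

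(2) *Correcting the pieces.* Put $z_1=z$. Apply Lemma 3.6 to $x_a$ with data $(z_a,C,h_a,\mu)$, and set
$$z_{a+1}=z_a+y'_a+y''_a.$$

There is one exception. In the goodness case we may have $h_1=1$, so that $n_1$ is too small. Then $z_1=0$ and $\|x_1\|_0<E_1$. Lemma 3.5 gives (7)–(9) with $y''_1=0$. Every other piece in that case has $n_a\ge g$.

Conditions (7)–(9) and the support condition do not mention $R$. We may therefore fix in advance a choice of $(y'_a,y''_a)$ for each $(z_a,C,h_a,\mu,x_a)$ for which a suitable pair exists. Then $z_a$ is determined by $\mu$, the deleted residue class, and $x_1+\dots+x_{a-1}$.

There are $\ell^{O(1)}$ choices of $\mu$, the residue class and $h_a$. For each, (2) and (14) allow at most $\exp(n_a/E_{0.7})$ vectors $x_1+\dots+x_{a-1}$. Take the union of the families of Lemma 3.6 over all these possibilities. If $R$ avoids this union, every application above is valid.

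In the first case, the union has weight at most
$$\ell^{O(1)}\exp\big(-s/(2E_{0.15})\big)\le\exp(-s/E_{0.2}),$$
as required at level $\ell^2$.

In the goodness case, its weight is at most
$$\ell^{O(1)}\exp\big(-g/(2E_{0.15})\big)\le\exp(-E_{0.7}).$$
In particular, it does not contain the empty set. Let $\mathbb F_\ell$ be the union of these families over all the neighbourhoods $C$. An index belongs to at most $\exp(E_{0.03})$ of these neighbourhoods, which gives the stated weight bound.

(3) *Adding the corrections.* Let $y=\sum_a(y'_a+y''_a)$. Then
$$P_z(y)=\sum_aP_{z_a}(y'_a+y''_a).$$
Put $f_a=y'_a-x_a$. By (8) and (14), the earlier vectors $f_b$ occupy at most $2E_{0.6}n_a/g$ indices. The mass of $f_a$ on these indices is $O(E_{0.6}^2\mu/g)\le\zeta\mu$.

Hence $y-x^*$ is a sum of disjointly supported restrictions of the $f_a$, plus $O(\ell^2)$ vectors of mass at most $\zeta\mu$. By (7), $\sum_aM(f_a)=O(\mu)$. Using (4) and summing (7), we obtain
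$$\max\{P_z(y),0\}+M(y-x)\le\epsilon_\ell M(x)+O(\ell^{-1/(10\bar p)}\mu)\le\epsilon_{\ell^2}M(x).$$

Finally, (8), (9), (14) and $h_1\le E_{0.9}M_\infty(x)$ give
$$\|y\|_0\le\ell^{O(1)}E_{1.1}\eta^{-1}\|x\|_0,\qquad M_\infty(y)\le\ell^{O(1)}E_1E_{0.9}M_\infty(x).$$
Both factors are at most $E_{1.2}$. The support of $y$ lies in $N(C)$, and hence in the neighbourhood of $C$ at level $\ell^2$. □

*Proof of Theorem 3.2* By induction, Proposition 3.4 holds and $\mathbb F_\ell$ exists at every level. For large $\ell_0$,
$$\sum_\ell\exp\big(-\exp(\ell^{0.6})\big)\le K^{-2d}.$$
Apply Lemma 2.5 to $\bigcup_\ell\mathbb F_\ell$. Every block $R$ of the resulting partition is good at every level.

Choose $x$ supported in $R$ with $M(x^k)=1/d$ for all $k$ and $P(x)=d^{-\kappa}\|\mathcal T_R\|_{\mathbf p}$. Apply Lemma 3.5 at a level with $E_1>|V|$. It gives $y$ with
$$P(y)\le O(\ell_0^{-c}),\qquad M(y-x)=O(\ell_0^{-c}).$$
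By (4), $\|\mathcal T_R\|_{\mathbf p}=O(\ell_0^{-c})$, possibly with a smaller $c$. This is at most $\frac12$ once $\ell_0$ is large enough in terms of $\mathbf p$. □

## 4 Discussions and theoretical applications

We begin with the sharpness of Theorem 3.1. Polynomial dependence on $1/\epsilon$ is necessary. Indeed, (1) gives
$$\max_j\|\mathcal T_j\|_{p_\sigma}\ge m^{-1/q}\|\mathcal T\|_{p_\sigma},$$
and large all-ones tensors then force $\beta\ge q$. The exponent supplied by our proof is far larger.

The range of $p$ is exact. Below the threshold, a bounded number of subtensors may achieve almost no reduction.

**Theorem 4.1** *Let $1<p\le d-1$, $m\in\mathbb N$ and $\epsilon>0$. There is a nonzero symmetric tensor $\mathcal T$ of order $d$, with entries in $\{0,1\}$ and zero diagonal, such that $\|\mathcal T\|_\infty\le\epsilon\|\mathcal T\|_{p_\sigma}$ and every arbitrary partition into at most $m$ subtensors satisfies*
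$$\max_j\|\mathcal T_j\|_{p_\sigma}\ge(1-\epsilon)\|\mathcal T\|_{p_\sigma}.$$

*Proof* We use the following result of Kostochka and Rödl [16]. For all $s,r\ge2$ there is $D=D(s,r)$ such that there are $s$-uniform hypergraphs of arbitrarily large girth and maximum degree at most $D$ in which every $r$-colouring has a monochromatic edge.

Take $r=2^{md}$ and $s$ large. Choose $\tau>0$ with $dDs^d\tau^{d-p}\le1$, and such a hypergraph of girth greater than $dD\tau^{-p}$. Index every mode by its vertices. Set an entry equal to one when its indices are distinct and belong to a common edge, and to zero otherwise.

Given a partition, colour each vertex by the set of pairs $(j,k)$ for which it is a mode-$k$ index of $\mathcal T_j$. If $H$ is a monochromatic edge, then one subtensor contains all of $H\times\dots\times H$. Its norm is at least
$$s(s-1)\cdots(s-d+1)\,s^{-d/p}=(1-o(1))s^{d/q}\qquad(s\to\infty).\tag{15}$$

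For the upper bound, take nonnegative unit vectors $x^k$ and put $a_i=\max_kx_i^k$. Then $\sum_ia_i^p\le d$. The edges on which all $a_i\le\tau$ contribute at most
$$s^d\tau^{d-p}\sum_H\sum_{i\in H}a_i^p\le1.$$

There are at most $dD\tau^{-p}$ other edges, so they form a forest. Order them so that each meets the union of its predecessors in at most one vertex. Let $H^\circ$ be the set of new vertices of $H$. These sets are disjoint, and a nonzero entry belonging to $H$ has at most one index outside $H^\circ$. These edges therefore contribute at most
$$\sum_H\Big(s^{d/q}\prod_k\|x^k_{H^\circ}\|_p+s^{(d-1)/q}\sum_k\prod_{l\ne k}\|x^l_{H^\circ}\|_p\Big).$$
Since $p\le d-1$, Hölder's inequality gives
$$\|\mathcal T\|_{p_\sigma}\le s^{d/q}+ds^{(d-1)/q}+1.$$
As $q<\infty$, comparison with (15) proves both assertions for large $s$. □

We next give the form of the result that corresponds to Anderson's paving problem. The diagonal of a cubical tensor consists of its entries $t_{i\dots i}$. A principal subtensor uses the same index set in every mode.

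**Corollary 4.2** *For $d\ge2$ and $1\le p\le\infty$, the following are equivalent.*

1. *$p>d-1$.*
2. *For every $\epsilon>0$ there is $r=r(d,p,\epsilon)$ with this property: for every real $n\times\dots\times n$ tensor $\mathcal T$ of order $d$ with zero diagonal, $\{1,\dots,n\}$ can be divided into at most $r$ sets whose principal subtensors have spectral $p$-norm at most $\epsilon\|\mathcal T\|_{p_\sigma}$.*

*When they hold, $r$ can be taken polynomial in $1/\epsilon$.*

*Proof* Let $p>d-1$, normalize $\|\mathcal T\|_{p_\sigma}=1$, and take $\delta$ from (H). Identify the $d$ copies of each index in $G(\delta)$ and delete loops. The resulting graph has bounded degree, so it has a proper colouring with boundedly many colours.

Since the diagonal vanishes, the principal subtensor of each colour has entries of modulus below $\delta$. Apply (H) to it. Then split its indices according to their memberships in the resulting subtensors, as in the preceding proof. This gives boundedly many principal subtensors of norm at most $\frac12$. Iteration proves the second statement with a polynomial bound.

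For $1<p\le d-1$, the monochromatic edges in the proof of Theorem 4.1 refute the second statement. For $p=1$, take all off-diagonal entries equal to one and $n>r$. □

For $d=p=2$, this recovers the real paving theorem of [19], with much weaker constants. For third order tensors, the paving property holds exactly when $p>2$.

Finally, we turn to the nuclear $p$-norm. Under refinement, its upper bound in (1) rises from $\|\mathcal T\|_{p_*}$ to the sum of absolute entries $\|\mathcal T\|_1$. The dual of Theorem 3.1 measures how far it can be made to rise with boundedly many subtensors.

**Corollary 4.3** *Let $d\ge2$, $d-1<p\le\infty$ and $0<\epsilon\le\frac12$. Every real tensor $\mathcal T$ of order $d$ has an arbitrary partition into at most $\epsilon^{-\beta}$ subtensors such that*
$$\sum_j\|\mathcal T_j\|_{p_*}\ge\min_{\mathcal T=\mathcal X+\mathcal Y}\max\big\{\|\mathcal X\|_1,\ \epsilon^{-1}\|\mathcal Y\|_{p_*}\big\}.$$

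*Proof* The right-hand side is the norm dual to $\|\cdot\|_\infty+\epsilon\|\cdot\|_{p_\sigma}$. It therefore equals $\langle\mathcal T,\mathcal Z\rangle$ for some $\mathcal Z$ with $\|\mathcal Z\|_\infty+\epsilon\|\mathcal Z\|_{p_\sigma}\le1$. Partition $\mathcal Z$ by Theorem 3.1, and use the same index sets for $\mathcal T$. Every $\mathcal Z_j$ has spectral $p$-norm at most one, so
$$\langle\mathcal T,\mathcal Z\rangle=\sum_j\langle\mathcal T_j,\mathcal Z_j\rangle\le\sum_j\|\mathcal T_j\|_{p_*}.\qquad\square$$

We leave open the best exponent $\beta(d,p)$, and whether the partitions can be found in polynomial time when $d\ge3$.

## References

1. Agarwal, A., Ben-David, S.: Oracle separations for the quantum-classical polynomial hierarchy. arXiv:2410.19062 (2024)
2. Akbas, E., Sra, S.: Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785 (2026)
3. Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn. Wiley, Hoboken (2016)
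4. Anderson, J.: Extensions, restrictions, and representations of states on C*-algebras. Trans. Am. Math. Soc. **249**, 303–329 (1979)
5. Awerbuch, B.: Complexity of network synchronization. J. ACM **32**, 804–823 (1985)
6. Balogh, J., Morris, R., Samotij, W.: Independent sets in hypergraphs. J. Am. Math. Soc. **28**, 669–709 (2015)
7. Bilu, Y., Linial, N.: Lifts, discrepancy and nearly optimal spectral gap. Combinatorica **26**, 495–519 (2006)
8. Bourgain, J., Tzafriri, L.: On a problem of Kadison and Singer. J. Reine Angew. Math. **420**, 1–43 (1991)
9. Chen, B., Li, Z.: On the tensor spectral p-norm and its dual norm via partitions. Comput. Optim. Appl. **75**, 609–628 (2020)
10. Ezeunala, E., Jiang, H.: Kadison–Singer in deterministic polynomial time. arXiv:2609.17266 (2026)
11. Friedland, S., Lim, L.-H.: Nuclear norm of higher-order tensors. Math. Comput. **87**, 1255–1281 (2018)
12. Hardy, G.H., Littlewood, J.E.: Bilinear forms bounded in space [p, q]. Q. J. Math. **5**, 241–254 (1934)
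13. Jadbabaie, A., Saberi, A., Sra, S.: Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855 (2026)
14. Kathuria, T.: A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison–Singer conjecture. arXiv:2609.18913 (2026)
15. Kleitman, D.J., Winston, K.J.: On the number of graphs without 4-cycles. Discrete Math. **41**, 167–172 (1982)
16. Kostochka, A.V., Rödl, V.: Constructions of sparse uniform hypergraphs with high chromatic number. Random Struct. Algorithms **36**, 46–56 (2010)
17. Li, Z.: Bounds on the spectral norm and the nuclear norm of a tensor based on tensor partitions. SIAM J. Matrix Anal. Appl. **37**, 1440–1452 (2016)
18. Lim, L.-H.: Singular values and eigenvalues of tensors: a variational approach. In: Proceedings of IEEE CAMSAP, pp. 129–132 (2005)
19. Marcus, A.W., Spielman, D.A., Srivastava, N.: Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. Ann. Math. **182**, 327–350 (2015)
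20. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. 5. École Polytechnique, Palaiseau (1981)
21. Saxton, D., Thomason, A.: Hypergraph containers. Invent. Math. **201**, 925–992 (2015)
22. Schechtman, G.: Three observations regarding Schatten p classes. arXiv:1411.4427 (2014)
23. Talagrand, M.: Are many small sets explicitly small? In: Proceedings of the 42nd ACM Symposium on Theory of Computing, pp. 13–36 (2010)
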